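# Certifying Counterfactual Sufficiency

Claude

*Autonomous unpublished manuscript*

## Sample-Size Limits for the Spectral Tail and the Coordinate Count

**Abstract**

How much data does it take to certify that $d$ added coordinates repair a state record to first order? Xon (2026) measures the remaining loss by an eigenvalue tail of the restricted response derivative. I determine how small an honest upper confidence bound for the integrated tail can be. The response lies in a known $C^{1+\beta}$ ball on $[0,1]^K$ and is observed with bounded noise at $n$ uniformly drawn states. Over responses with zero tail, and for $d$ below the largest possible rank, the minimax order is

$$n^{-2\beta/\{2\beta+2+K-K/(2d+2)\}}.$$

Each added coordinate worsens the exponent, unless its singular value is bounded away from zero. Below this tolerance, every confidence-protected count returns the largest possible dimension, with high probability, at some response of rank at most $d$. Cross-fitted products of order $2d+2$ attain the rate. For $d\ge1$, the same bound is optimal up to a logarithmic factor at every tail level up to $1/4$, and the tail has no uniformly root-$n$ consistent estimator.

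JEL Codes: C12, C14, C52

Keywords: counterfactual sufficiency, spectral tail, rank test, honest inference, minimax lower bound

## 1. Introduction

An analyst who estimates policy responses from data must also estimate how many state coordinates those responses require. Xon (2026) gives the population answer to first order. At each state, the required number is the rank of the response derivative along the directions omitted from a supplied record. With only $d$ coordinates, the discarded eigenvalues measure the loss. Their integral, denoted here by $T_d$, enters that paper's global risk bound (36).

Section 5.3 of Xon (2026) describes the passage to data. It uses cross-fitted quadratic products, and it obtains upper confidence bounds and a protected coordinate count by assuming a first-stage limit law and negligible sieve bias. I ask how far any such procedure can go when smoothness replaces those assumptions. The setting is regression with uniform states in $[0,1]^K$, bounded outcomes, and a known Hölder ball of order $1+\beta$.

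The answer depends on the coordinate budget. Suppose that $a\le d$ singular values of the restricted derivative are at least one everywhere, and put $w=d+1-a$. Theorems 1 and 3 show that the smallest tolerance that can be certified uniformly over responses with $T_d=0$ has exact order

$$\varepsilon_{n,w}=n^{-2\beta/\{2\beta+2+K-K/(2w)\}}.$$

At $w=1$ this is the familiar testing rate for a quadratic functional. As $w$ grows, it approaches the slower rate for estimating the whole derivative field in squared error. Permission to report extra coordinates does not improve it.

Two response components show the mechanism. Divide the state space into small cubes, and give each active component a bump with a random sign. In one population, exactly one randomly chosen component is active in each cube. In another, both or neither are active, with equal probability. The first population has rank at most one everywhere, and the second does not. Any three observations have the same joint law in both. The general construction hides the rank from any $2w-1$ observations.

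A positive tail makes certification harder. When $a<d$, Theorems 2 and 3 give the unavoidable margin at every tail level in $[0,1/4]$, up to a factor $\log^4n$. At a fixed positive level, tied eigenvalues make the tail nearly as hard to estimate as the field itself. These statements concern uniform guarantees and do not contradict the conditional results in Xon (2026).

**Related literature.** For one fixed matrix, Chen and Fang (2019) show that rank inference is irregular when the true rank is below the hypothesized rank. Donald, Fortuna, and Pipiras (2011) develop asymptotic rank tests for varying-coefficient matrices. Reiß and Winkelmann (2023) obtain detection rates for the maximal rank of a time-varying covariance matrix, with and without a spectral gap; see also Steck (2026). In that experiment the matrix itself governs the noise. Here the noise persists where the derivative vanishes.

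For $d=0$, the rate agrees with that of Comminges and Dalalyan (2013) for testing a vanishing partial derivative. Lepski, Nemirovski, and Spokoiny (1999) find exponents of the same form for even $L_r$ norms, and slow rates for the $L_1$ norm; Han, Jiao, and Mukherjee (2020) sharpen the latter. In their problem the loss specifies the power $r$. Here the loss is quadratic for every $d$, and the rank constraint generates the power $2w$. To my knowledge, the resulting dependence on $d$ and $a$ is new.

The proofs borrow several ideas. Moment-matched priors follow Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Rates that vary with the tolerated signal appear in Canonne et al. (2022) and Kania et al. (2025), for neighborhoods of a single distribution. Canonne et al. (2018) use a quartic statistic and moment matching to test conditional independence, which is a rank-one constraint. Sturma, Drton, and Leung (2024) use unbiased estimates of polynomial constraints near singularities. Expansion around a pilot, with different resolutions for the factors of a product, follows Kerkyacharian and Picard (1996) and Robins et al. (2008). The additional step here is a pilot-dependent weighting of minors that controls every rank stratum at once.

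Section 2 states the model. Section 3 proves the lower bounds, Section 4 constructs the attaining bound, and Section 5 derives the consequences for coordinate counts.

## 2. Response fields and confidence bounds

### 2.1. Supplied record and integrated tail

Write a state as $s=(x,u)\in[0,1]^K$, with $u\in[0,1]^k$ and $1\le k\le K$. The supplied record is $q(s)=x$. Let $F:[0,1]^K\to\mathbb R^p$ be the weighted target and let $A(s)=D_uF(s)$. The policy-information operator of Xon (2026) is then $A^\top A$.

Put $m=\min(p,k)$ and write $\sigma_1\ge\dots\ge\sigma_m$ for singular values. Fix $0\le d<m$ and define

$$T_d=\int\sum_{j>d}\sigma_j(A(s))^2\,ds,\qquad T_m=0. \tag{1}$$

Unmarked norms of vectors and matrices are Euclidean or Frobenius. By the Eckart–Young theorem, the integrand is the squared distance from $A(s)$ to the matrices of rank at most $d$. For continuous $A$, the tail is zero exactly when $d$ coordinates give first-order repair at each state.

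### 2.2. Sampling model

Fix $\beta>0$ and put $\ell=\lceil\beta\rceil$. Let $\|F\|_{1+\beta}$ be the maximum, over components, of the supremum norms of all partial derivatives of order $0,\dots,\ell$ and the $(1+\beta-\ell)$-Hölder seminorms of those of order $\ell$.

Fix $L\ge2$ and $\bar Y\ge2pL$. The class $\mathcal P$ contains all laws of $(S,Y)$ such that

$$S\text{ is uniform on }[0,1]^K,\qquad \mathbb E[Y\mid S]=F(S),\qquad \|F\|_{1+\beta}\le L,\qquad \|Y\|\le\bar Y.$$

The data are $n$ independent draws. For $1\le a\le d$, let $\mathcal P_a$ be the subclass with $\sigma_a(A(s))\ge1$ at every $s$. Put $\mathcal P_0=\mathcal P$ and $w=d+1-a$.

DEFINITION 1 (Honest bound). *Fix $\alpha\in(0,1/3)$. A statistic $U$, possibly infinite, is honest for a functional $T_*$ on $\mathcal P_a$ if $P^n(U\ge T_*)\ge1-\alpha$ for every $P\in\mathcal P_a$.*

Positive constants $c,C,n_0$ depend only on $(K,k,p,\beta,L,\bar Y,\alpha)$, which are known. The values of $c$ and $C$ may change between lines. All results are for $n\ge n_0$.

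### 2.3. Rates

Put

$$\Gamma=2\beta+2+K,\qquad r=n^{-\beta/\Gamma},\qquad \varepsilon_{n,w}=n^{-2\beta/\{\Gamma-K/(2w)\}}.$$

The number $r$ is the usual rate for estimating $A$, and $\varepsilon_{n,w}\le r^2$. The margin at tail level $\tau$ is

$$\Delta_{n,w}(\tau)=\begin{cases}\varepsilon_{n,w}+r^2(\tau/r^2)^{1/w},&0\le\tau\le r^2,\\[2pt] r\sqrt\tau,&\tau>r^2.\end{cases} \tag{2}$$

## 3. Limits on certification

### 3.1. Perturbed response fields

Let $1/h$ be an integer. Partition the state space into $N=h^{-K}$ cubes of side $h$, with lower corners $s_z$. Fix a smooth $\chi$ with compact support in $(0,1)^K$ that equals one on $[1/4,3/4]^K$. For $j\le m$, put $\phi_j(s)=c_0\chi(s)u_j$.

Given a linear map $F_0$ with $\|F_0\|_{1+\beta}\le1$ and vectors $\theta_z\in[-1,1]^m$, set

$$F_\theta(s)=F_0(s)+h^{1+\beta}\sum_z\sum_{j\le m}\theta_{zj}\,\phi_j\!\left(\frac{s-s_z}{h}\right)e_j. \tag{3}$$

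Different cubes have disjoint bump supports. A small fixed $c_0\le1$ therefore gives $|\phi_j|\le1$ and $\|F_\theta\|_{1+\beta}\le2$ for every $h$ and $\theta$. Generate the outcome as a choice among $2p$ alternatives:

$$P(Y=\pm\bar Ye_j\mid S)=\frac1{2p}\pm\frac{F_{\theta,j}(S)}{2\bar Y},\qquad j\le p.$$

These probabilities are at least $1/(4p)$, and the law belongs to $\mathcal P$.

LEMMA 1 (Matched moments). *Let $\pi_0,\pi_1$ be mean-zero laws on $[-1,1]^m$ whose moments of total degree below $M$ agree. Let $\mathbb P_i$ be the law of the sample when the $\theta_z$ are drawn independently from $\pi_i$. If $nh^\Gamma\le1$, then*

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le11\,h^{-K}(nh^\Gamma)^M.$$

PROOF. Condition on the sampled states, and let $n_z$ of them lie in cube $z$. Let $\mathbb E_*$ denote conditional expectation under $F_0$. Relative to $F_0$, observation $i$ in that cube has likelihood ratio $1+\xi_i(\theta_z)$. Here $\xi_i$ is linear, $\mathbb E_*\xi_i=0$, and $|\xi_i|\le\zeta:=h^{1+\beta}/2$.

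Let $f_0,f_1$ be the integrals of $\prod_i(1+\xi_i)$ under $\pi_0,\pi_1$. Jensen's inequality, the zero prior mean, and $\log(1+\xi)\ge\xi-\xi^2$ give $f_0\ge e^{-n_z\zeta^2}$. The conditional $\chi^2$ divergence for the cube is therefore at most

$$e^{n_z\zeta^2}\iint\prod_i\{1+\mathbb E_*\xi_i(\theta)\xi_i(\theta')\}\,d(\pi_1-\pi_0)^{\otimes2}\le4e^{n_z\zeta^2}\sum_{j\ge M}\binom{n_z}{j}\zeta^{2j}.$$

The inequality holds because a term with $j<M$ nonconstant factors has degree $j$ in $\theta$ and integrates to zero.

Put $\kappa=2nh^K\zeta^2=nh^\Gamma/2$. Since $n_z$ is binomial,

$$\zeta^{2j}\,\mathbb E\Big[e^{n_z\zeta^2}\binom{n_z}{j}\Big]=\binom nj(h^K\zeta^2e^{\zeta^2})^j\{1+h^K(e^{\zeta^2}-1)\}^{n-j}\le\frac{e^\kappa\kappa^j}{j!}.$$

The expected divergence per cube is at most $4e^{2\kappa}\kappa^M\le11\kappa^M$. Cubes are conditionally independent, the states have the same law under both mixtures, and $\mathrm{KL}\le\chi^2$. Summing over cubes proves the claim. □

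LEMMA 2 (Forced values). *Let $U$ be honest for $T_*$ on $\mathcal P_a$. Suppose two priors on $\mathcal P_a$ give sample laws within total variation $\alpha/4$. Suppose $T_d\le\tau$ under the first and $T_*\ge\tau'$ under the second, each with prior probability at least $1-\alpha/4$. Then some $P\in\mathcal P_a$ has $T_d\le\tau$ and $P^n(U\ge\tau')\ge1-2\alpha$.*

PROOF. The event $U\ge\tau'$ has probability at least $1-5\alpha/4$ under the second mixture, and at least $1-6\alpha/4$ under the first. Its intersection with $\{T_d\le\tau\}$ has probability at least $1-7\alpha/4$. Some law with $T_d\le\tau$ therefore satisfies the conclusion. □

I call $\tau'$ *forced* when this conclusion holds.

### 3.2. Exact first-order repair

THEOREM 1 (Zero-tail lower bound). *Let $0\le a\le d<m$. If $U$ is honest for $T_d$ on $\mathcal P_a$, then some $P\in\mathcal P_a$ has $T_d=0$ and*

$$P^n(U\ge c\,\varepsilon_{n,w})\ge1-2\alpha.$$

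*The same conclusion holds if $U$ is honest only for the smaller functional $T_{m-1}$.*

PROOF. Take $F_0=(u_1,\dots,u_a,0,\dots,0)$ and $J=\{a+1,\dots,m\}$. For $t\in(0,1]$, define the signed measure

$$\lambda_t=\tfrac12(\delta_t+\delta_{-t})-\delta_0.$$

For $I\subseteq J$, let $\lambda_t^I$ be the product measure with factor $\lambda_t$ in the coordinates of $I$ and factor $\delta_0$ elsewhere. With $t=1$, put

$$\rho=\sum_{I\subseteq J}\lambda_t^I,\qquad \omega=\sum_{I\subseteq J,\ |I|<w}\lambda_t^I.$$

The measure $\rho$ draws the coordinates in $J$ independently and uniformly from $\{\pm t\}$. The signed measure $\omega$ has mass one and is supported on vectors with at most $w-1$ nonzero entries. Since $\lambda_t$ annihilates affine functions, $\lambda_t^I$ annihilates monomials of degree below $2|I|$. Hence $\rho-\omega$ annihilates all polynomials of degree below $2w$.

Use the Jordan decomposition $\omega=\omega_+-\omega_-$ and the total variation norm to set

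$$\pi_0=\frac{\omega_+}{\|\omega_+\|},\qquad \pi_1=\frac{\rho+\omega_-}{\|\omega_+\|}. \tag{4}$$

These are symmetric probability measures with equal moments below degree $2w$.

The first $a$ rows of $A$ are unperturbed, so every generated law lies in $\mathcal P_a$. Under $\pi_0$, the matrix $A(s)$ has at most $a+w-1=d$ nonzero rows. Thus $T_d=0$.

Under $\pi_1$, each cube draws from $\rho$ with probability $1/\|\omega_+\|\ge c$. On the central part of such a cube, $A$ is diagonal with entries $1$ and $\pm c_0h^\beta$. Chebyshev's inequality gives $T_{m-1}\ge ch^{2\beta}$ with probability $1-O(1/N)$.

Choose $1/h=\lceil C_1n^{1/\{\Gamma-K/(2w)\}}\rceil$. Lemma 1 bounds the divergence by $11\{nh^{\Gamma-K/(2w)}\}^{2w}$. For large $C_1$, Pinsker's inequality makes the total variation at most $\alpha/4$. Since $h^{2\beta}\asymp\varepsilon_{n,w}$, Lemma 2 completes the proof. □

The likelihood of $2w-1$ observations has degree below $2w$ in each $\theta_z$. Their joint law is therefore identical under the two mixtures. In particular, when $w\ge2$, every product of two cross-fitted linear estimates has the same mean under both.

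### 3.3. Positive tails and tied eigenvalues

THEOREM 2 (Positive-tail lower bound). *Let $0\le a<d<m$ and $0\le\tau\le1/4$. If $U$ is honest for $T_d$ on $\mathcal P_a$, then some $P\in\mathcal P_a$ has $T_d\le\tau$ and*

$$P^n\!\left(U\ge\tau+\frac{c\,\Delta_{n,w}(\tau)}{\log^4n}\right)\ge1-2\alpha.$$

PROOF. Theorem 1 covers $\tau=0$, so assume $\tau>0$. Take $1/h=\lceil(2n)^{1/\Gamma}\rceil$ and $M=2\lceil\log_2n\rceil$. Then $h^\beta\asymp r$. For any priors with equal moments below degree $M$, the bound in Lemma 1 is $O(1/n)$.

*Step 1: rare large perturbations.* Suppose $\tau\le r^2$. Let $f$ be a polynomial of degree at most $M$. Bernstein's inequality for the trigonometric polynomial $f(\sin y)$ bounds its second derivative by $M^2\sup_{[-1,1]}|f|$. Hence

$$\Big|\int f\,d\lambda_t\Big|\le\tfrac12M^2(\arcsin t)^2\sup_{[-1,1]}|f|\le2M^2t^2\sup_{[-1,1]}|f|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-1,1]$ that agrees with $\lambda_t$ on these polynomials and has $\|\nu\|\le2M^2t^2$. Symmetrize $\nu$. Choose $t$ so that $2M^2t^2=c_1(\tau/r^2)^{1/w}$, with a small constant $c_1\le1$.

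Keep $F_0$ from Theorem 1, take $J=\{a+1,\dots,d+1\}$, and apply (4) to

$$\rho=\sum_{I\subseteq J}\lambda_t^I,\qquad\omega=\sum_{I\subsetneq J}\lambda_t^I+\nu^J.$$

The difference $\rho-\omega=\lambda_t^J-\nu^J$ annihilates polynomials of degree at most $M$. Also $1\le\|\omega_+\|\le C$.

Under $\pi_0$, all $w$ coordinates in $J$ are nonzero with probability at most $\|\nu\|^w\le c_1^w\tau/r^2$. Only such cubes contribute to $T_d$. Their integrand is at most $\|A-D_uF_0\|^2\le Ch^{2\beta}$. Thus $\mathbb ET_d\le Cc_1^w\tau$. For small $c_1$, Markov's inequality gives $T_d\le\tau$ with probability at least $1-\alpha/4$.

Under $\pi_1$, the argument of Theorem 1 gives $T_d\ge ct^2h^{2\beta}$ with probability $1-O(1/N)$. Lemma 2 forces the value

$$\tau_1=cM^{-2}r^2(\tau/r^2)^{1/w}. \tag{5}$$

*Step 2: a tie at the boundary eigenvalue.* Now let $0<\tau\le1/4$. Lemma 1 of Cai and Low (2011) supplies, for even $M$, two symmetric laws on $[-1,1]$ with equal moments through order $M$. Their first absolute moments differ by twice the best uniform error of degree-$M$ polynomial approximation to $|y|$. By Bernstein's theorem that error is of order $1/M$. Label the laws so that their absolute moments satisfy $\mu_0-\mu_1\ge c/M$.

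Draw scalars $\vartheta_z$ from these laws. Put $\delta=c_2\min(h^\beta,\sqrt\tau)/M$ with a small $c_2\le1$. Let $b>0$ be a number at most $3/4$, to be chosen below. In (3), take

$$F_0=(u_1,\dots,u_{d-1},bu_d,bu_{d+1},0,\dots,0),\qquad \theta_z=(\delta/h^\beta)\vartheta_ze_d.$$

Because $a\le d-1$, these laws lie in $\mathcal P_a$. Row $d$ of $A$ is $(be_d+v)^\top$, where $v=\delta\vartheta_z(\nabla_u\phi_d)((s-s_z)/h)$. The integrand of $T_d$ is the smallest eigenvalue of the Gram matrix of the first $d+1$ rows:

$$\begin{pmatrix}I_{d-1}&V\\V^\top&G\end{pmatrix},\qquad G=\begin{pmatrix}b^2+2bv_d+\|v\|^2&bv_{d+1}\\bv_{d+1}&b^2\end{pmatrix},\qquad\|V\|\le\|v\|.$$

That eigenvalue is at most $\lambda_{\min}(G)\le b^2<7/8$. The inequality $2y^\top Vy'\ge-\|y\|^2/8-8\|v\|^2\|y'\|^2$ shows that it is at least $\lambda_{\min}(G)-8\|v\|^2$. Uniformly in $b$, it therefore equals

$$b^2+b\Big(v_d-\sqrt{v_d^2+v_{d+1}^2}\Big)+O(\delta^2).$$

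The derivative $v_d$ integrates to zero on each cube. It follows that

$$T_d=b^2-c_\phi\,b\,\delta\,\frac1N\sum_z|\vartheta_z|+O(\delta^2),\qquad c_\phi=\int\sqrt{(\partial_{u_d}\phi_d)^2+(\partial_{u_{d+1}}\phi_d)^2}>0.$$

Choose $b$ as the positive root of $b^2-c_\phi b\delta(\mu_0+\mu_1)/2=\tau$. Then $\sqrt\tau\le b\le\sqrt\tau+c_\phi\delta\le3/4$.

Under prior $i$, the average of $|\vartheta_z|$ is within $(\mu_0-\mu_1)/4$ of $\mu_i$ with probability $1-O(M^2/N)$. Also $\delta^2\le c_2b\delta/M$. For small $c_2$, these events give $T_d\le\tau$ under the first prior and $T_d\ge\tau+cb\delta/M$ under the second. Lemma 2 forces

$$\tau_2=\tau+cM^{-2}\sqrt\tau\,\min(r,\sqrt\tau). \tag{6}$$

*Step 3: combination.* For $\tau>r^2$, (6) proves the theorem. For $\tau\le r^2$, let $\tau'$ be the largest of $\tau_1$, $\tau_2$, and the value forced by Theorem 1. Then $\tau'\ge c\Delta_{n,w}(\tau)/M^2$, and (6) gives $\tau\le CM^2(\tau'-\tau)$. Hence $\tau'\le CM^2(\tau'-\tau)$ and $\tau'-\tau\ge c\Delta_{n,w}(\tau)/M^4$. □

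## 4. An attaining confidence bound

Squared minors of order $d+1$ vanish exactly where the tail vanishes, and they are polynomials. Their sampling error, however, grows with the leading singular values. The construction removes that growth with a pilot weight and then estimates the weighted polynomial.

### 4.1. Pilot field

In this section, $1/h=\lceil n^{1/\Gamma}\rceil$. Thus $r\asymp h^\beta$ and $nr^2\asymp h^{-K-2}$. Level $j\ge0$ is the partition into cubes of side $h_j=2^{-j}h$. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $\ell$ on this partition.

Let $G_j(s,s')\in\mathbb R^k$ be the kernel of $\nabla_u\Pi_j$, with derivatives taken within cubes. It vanishes unless $s,s'$ share a cube, and scaling gives $\|G_j\|\le Ch_j^{-K-1}$. Put $A_j=D_u\Pi_jF$. Subtracting the Taylor polynomial of $F$ at $s$ gives

$$\|A_j(s)-A(s)\|\le Ch_j^\beta. \tag{7}$$

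Put $D=2d+2$ and form disjoint folds $0,\dots,D$, each of size $n'=\lfloor n/(D+1)\rfloor$. Work with $B=A/r$ and define

$$\widehat B_j^{\,i}(s)=\frac1{rn'}\sum_{\text{fold }i}Y\,G_j(s,S)^\top,\qquad \widehat B=\widehat B_0^{\,0},\qquad Z=1+\|\widehat B-B\|.$$

The estimate $\widehat B_j^{\,i}$ has mean $A_j/r$. Each summand of the pilot $\widehat B$ is bounded by $Ch^{-K-1}$ and is nonzero with probability at most $h^K$. Rosenthal's inequality and (7) give, for every fixed $g\ge2$,

$$\sup_s\mathbb EZ(s)^g\le C_g\{1+(nh^K)^{1-g/2}\}\le C_g'. \tag{8}$$

On each cube, $\widehat B-A_0/r$ is a polynomial of bounded degree. Equivalence of norms and a sum over cubes give $\mathbb E\sup_sZ^g\le C_gh^{-K}$. Taking $g>K/\beta$ yields, uniformly on $\mathcal P$,

$$P^n\Big(\sup_s\|r\widehat B-A\|>1/4\Big)\to0. \tag{9}$$

### 4.2. Weighted minors

Let $\mathcal M(X)$ be the sum of the squared minors of order $d+1$ of a matrix $X$. By the Cauchy–Binet formula, it is the elementary symmetric polynomial of order $d+1$ in the $\sigma_j(X)^2$. Define

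$$W=\prod_{j\le d}\{1+\sigma_j(\widehat B)\}^{-2},\qquad Q=\int W\,\mathcal M(B)\,ds.$$

Write

$$t(s)=\sum_{j>d}\sigma_j(B(s))^2,\qquad T=\int t=T_d/r^2,\qquad\psi_w(y)=\min(y,y^w).$$

Put $\alpha'=\alpha/(2d+4)$. Lemmas 3–5 assume that $P\in\mathcal P$ and

$$\sigma_a(A(s))\ge1/2\quad\text{for every }s, \tag{10}$$

which is no restriction when $a=0$.

LEMMA 3 (Comparison with the tail). *With probability at least $1-\alpha'$, $c\,\psi_w(T)\le Q\le CT$.*

PROOF. The symmetric-polynomial formula gives $\mathcal M(B)\asymp t\prod_{j\le d}\sigma_j(B)^2$. Weyl's inequality gives

$$Z^{-1}\le\frac{1+\sigma_j(\widehat B)}{1+\sigma_j(B)}\le Z. \tag{11}$$

The ratio $\sigma_j(B)^2/\{1+\sigma_j(B)\}^2$ is at most one. For $j\le a$, it is at least $1/9$. For the $w-1$ indices $a<j\le d$, it is at least $c\min(1,t)$, because $\sigma_j(B)^2\ge t/m$. Consequently,

$$cZ^{-2d}\psi_w(t)\le W\mathcal M(B)\le CZ^{2d}t.$$

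The case $T=0$ is immediate. Otherwise, since $t$ is nonrandom, (8) and Markov's inequality give $\int Z^{2d}t\le CT$ and $\int Z^{2d}\psi_w(t)\le C\int\psi_w(t)$ with joint probability at least $1-\alpha'$. On this event, Cauchy–Schwarz gives $\int Z^{-2d}\psi_w(t)\ge c\int\psi_w(t)$.

The convex function equal to $y^w$ on $[0,1]$ and to $1+w(y-1)$ afterward lies between $\psi_w$ and $w\psi_w$. Jensen's inequality then gives $\int\psi_w(t)\ge\psi_w(T)/w$. □

At each state, expand around the pilot:

$$W\mathcal M(\widehat B+X)=\sum_{l=0}^D\Phi_l[X,\dots,X].$$

Here $\Phi_l$ is a symmetric $l$-linear form determined by fold 0.

LEMMA 4 (Coefficient bound). *For $1\le l\le D$, $\|\Phi_l\|\le CZ^D(1+\sqrt t)\,r^{(l-2w)_+}$.*

PROOF. By orthogonal invariance, take $\widehat B$ diagonal. In a minor of $\widehat B+X$, each coefficient of degree $l$ in $X$ is at most $\prod_{j\le d+1-l}\sigma_j(\widehat B)$ in absolute value. Multiply the minor by $\sqrt W$.

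The constant coefficient is then at most $\sigma_{d+1}(\widehat B)\le Z+\sqrt t$. A coefficient of degree $1\le l\le d+1$ is at most

$$\prod_{j=d+2-l}^d\{1+\sigma_j(\widehat B)\}^{-1}\le(2rZ)^{(l-w)_+}.$$

Indeed, $(l-w)_+$ indices in this product are at most $a$, and (10) and (11) apply to each.

Square the minors and sum. A term of positive degree contains at most one constant coefficient. Finally, $(l_1-w)_++(l_2-w)_+\ge(l_1+l_2-2w)_+$. □

### 4.3. Cross-fitted products

For folds $i\ge1$, define

$$\widehat E_0^{\,i}=\widehat B_0^{\,i}-\widehat B,\qquad\widehat E_j^{\,i}=\widehat B_j^{\,i}-\widehat B_{j-1}^{\,i}\quad(j\ge1).$$

For a list of levels $\mathbf j=(j_1,\dots,j_l)$, write $|\mathbf j|=\sum_ij_i$ and put

$$\mathsf b(\mathbf j)=2^{-\beta|\mathbf j|},\qquad \mathsf v(\mathbf j)=h^{K/2}\,2^{\{(K+2)|\mathbf j|-K\max\mathbf j\}/2}.$$

These measure the bias from omitting a product and the noise from estimating it. Keep a product when its noise is the smaller:

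$$\widehat Q=\int\Phi_0\,ds+\sum_{l=1}^D\ \sum_{\mathbf j\in\mathbb N_0^l:\ \mathsf v(\mathbf j)\le\mathsf b(\mathbf j)}\int\Phi_l[\widehat E_{j_1}^{\,1},\dots,\widehat E_{j_l}^{\,l}]\,ds. \tag{12}$$

The sum is finite because $\mathsf v(\mathbf j)\ge h^{K/2}2^{|\mathbf j|}$. It does not depend on $a$. Put $\eta_l=h^{K\beta/(\Gamma-K/l)}$, and note that

$$r^2\eta_{2w}^{1/w}\asymp h^{2\beta\Gamma/\{\Gamma-K/(2w)\}}\asymp\varepsilon_{n,w}. \tag{13}$$

LEMMA 5 (Estimation error). *$\mathbb E|\widehat Q-Q|\le C\eta_{2w}\sqrt{1+T}$.*

PROOF. Condition on fold 0, and let $E_j$ be the conditional mean of $\widehat E_j^{\,i}$. By (7), $\|E_j\|\le CZ2^{-\beta j}$ and $\sum_jE_j=B-\widehat B$. Thus $Q$ is the absolutely convergent sum obtained from (12) by keeping every $\mathbf j$ and replacing each estimate by its mean.

Put $\Omega=Z^{2D}(1+\sqrt t)$ and $R_l=r^{(l-2w)_+}\|\Omega\|_{L^2}$. By Lemma 4, an omitted term is at most $CR_l\mathsf b(\mathbf j)$ in absolute value.

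For a retained term, expand each factor into its mean and its centered noise. The error is a bounded number of scalar terms

$$\int f(s)\prod_{i\in I}\xi_i(s)\,ds,\qquad\emptyset\ne I\subseteq\{1,\dots,l\}.$$

Here $\xi_i$ is an entry of $\widehat E_{j_i}^{\,i}-E_{j_i}$, and $f$ is determined by fold 0, with $\|f\|_{L^2}\le CR_l$.

Write $s\sim_js'$ when the two states share a cube of level $\max(j-1,0)$. Since $Y$ and the $A_j$ are bounded, a level-$j$ noise entry has covariance $\Sigma$ satisfying

$$|\Sigma(s,s')|\le\frac C{nr^2}\big(h_j^{-K-2}\mathbf 1\{s\sim_js'\}+1\big)\le C\big(2^{(K+2)j}\mathbf 1\{s\sim_js'\}+h^{K+2}\big).$$

Hence $|\Sigma|\le C2^{(K+2)j}$ and $\int|\Sigma(s,s')|\,ds'\le Ch^K2^{2j}$.

The folds are independent, so the conditional second moment of the scalar term is $\iint f(s)f(s')\prod_{i\in I}\Sigma_i(s,s')\,ds\,ds'$. Use $2|f(s)f(s')|\le f(s)^2+f(s')^2$. Apply the integral bound at the largest level and the supremum bound at the others. The result is at most

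$$C\|f\|_{L^2}^2\,h^K\,2^{(K+2)\sum_{i\in I}j_i-K\max_{i\in I}j_i}\le CR_l^2\mathsf v(\mathbf j)^2.$$

The last step holds because the exponent cannot decrease when $I$ grows. By (8), $\mathbb E\|\Omega\|_{L^2}\le C\sqrt{1+T}$. Therefore

$$\mathbb E|\widehat Q-Q|\le C\sqrt{1+T}\,\sum_{l=1}^Dr^{(l-2w)_+}\sum_{\mathbf j\in\mathbb N_0^l}\min\{\mathsf b(\mathbf j),\mathsf v(\mathbf j)\}.$$

To bound the inner sum, put $y=|\mathbf j|$ and $g=l\max\mathbf j-y\ge0$. At most $(1+g)^l$ lists share a pair $(y,g)$, since each entry is within $g$ of the maximum. Moreover,

$$\mathsf v(\mathbf j)=x_g2^{\gamma y},\qquad x_g=h^{K/2}2^{-Kg/(2l)},\qquad\gamma=\tfrac12(K+2-K/l).$$

Summing geometric series on both sides of the crossing point gives

$$\sum_{y\ge0}\min(2^{-\beta y},x_g2^{\gamma y})\le Cx_g^{\beta/(\beta+\gamma)}\le C\eta_l2^{-cg}.$$

The sum over $g$ converges, so the inner sum is at most $C\eta_l$.

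For $l\le2w$, we have $\eta_l\le\eta_{2w}$. For $l>2w$, the inequality $\Gamma\ge K$ gives

$$\frac K{\Gamma-K/(2w)}-\frac K{\Gamma-K/l}\le\frac{l-2w}{(2w-1)(l-1)}\le l-2w.$$

Since $r\asymp h^\beta$, it follows that $r^{l-2w}\eta_l\le C\eta_{2w}$. □

### 4.4. Coverage and margin

THEOREM 3 (Attainment). *For each $0\le d<m$ there is a statistic $\widehat U_d$, not depending on $a$, such that for every $0\le a\le d$ and every $P\in\mathcal P_a$,*

$$P^n\big(T_d\le\widehat U_d\le T_d+C\Delta_{n,w}(T_d)\big)\ge1-\alpha.$$

*In particular, $\widehat U_d$ is honest on all of $\mathcal P$.*

PROOF. First fix an $a$ that satisfies (10). By Lemmas 3 and 5 and Markov's inequality, with probability at least $1-2\alpha'$,

$$c\psi_w(T)-C\eta_{2w}\sqrt{1+T}\le\widehat Q\le CT+C\eta_{2w}\sqrt{1+T}.$$

Consider $T\le1$ and $T>1$ separately, and use $\eta_{2w}\to0$. For a large constant $C_0$, this gives

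$$\psi_w(T)\le C_0(\widehat Q_++\eta_{2w})\le C(T+\eta_{2w}).$$

Define

$$U_a=r^2\psi_w^{-1}\big(C_0(\widehat Q_++\eta_{2w})\big),\qquad\psi_w^{-1}(y)=\max(y,y^{1/w}).$$

On the same event, $U_a\ge T_d$. If also $T\le1$, then (13) gives $U_a\le Cr^2(T+\eta_{2w})^{1/w}\le C\Delta_{n,w}(T_d)$.

For large tails use $\widehat T=\int\sum_{j>d}\sigma_j(\widehat B)^2$. Distance to a set is 1-Lipschitz. By (8), and for $C_0$ large, $|\widehat T^{1/2}-T^{1/2}|\le\|Z\|_{L^2}\le C_0$ with probability at least $1-\alpha'$. On this event, $U_*=r^2(\widehat T^{1/2}+C_0)^2$ is at least $T_d$. If also $T>1$, it is at most $T_d+Cr\sqrt{T_d}$.

Let $\widehat a$ be the largest index in $\{1,\dots,d\}$ with $\inf_s\sigma_{\widehat a}(r\widehat B(s))\ge3/4$, or zero if none exists. Set

$$\widehat U_d=\min(U_*,U_0,\dots,U_{\widehat a}),$$

where each $U_{a'}$ uses $w=d+1-a'$.

Let $P\in\mathcal P_a$. By (9), with probability at least $1-\alpha'$, we have $\widehat a\ge a$ and every index up to $\widehat a$ satisfies (10). Take a union bound over this event, the event for $U_*$, and the events for the nonrandom set of indices that satisfy (10). The failure probability is at most $(2d+4)\alpha'=\alpha$. Outside that failure event, every term of the minimum covers $T_d$, and either $U_a$ or $U_*$ has the stated margin. □

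The function $\Delta_{n,w}$ is increasing up to a factor of two. Thus $T_d\le\tau$ implies $\widehat U_d\le\tau+C\Delta_{n,w}(\tau)$ with probability at least $1-\alpha$. This matches Theorem 1 up to a constant and, when $a<d$ and $\tau\le1/4$, Theorem 2 up to $\log^4n$. The lower bounds allow the analyst to know $a$, so that knowledge does not improve these rates.

## 5. Coordinate counts and rank tests

Call a data-dependent count $\widehat d\in\{0,\dots,m\}$ *protected at tolerance $\varepsilon$* if $P^n(T_{\widehat d}\le\varepsilon)\ge1-\alpha$ throughout $\mathcal P$.

COROLLARY 1 (Protected count). *Fix $0\le d<m$. If $\varepsilon\ge C\varepsilon_{n,d+1}$, some protected count satisfies $P^n(\widehat d\le d)\ge1-\alpha$ for every $P\in\mathcal P$ with $T_d=0$. If $0\le\varepsilon<c\,\varepsilon_{n,d+1}$, every protected count satisfies $P^n(\widehat d=m)\ge1-2\alpha$ for some such $P$.*

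PROOF. For the first claim, construct each $\widehat U_j$ at level $\alpha/m$, put $\widehat U_m=0$, and take the smallest $j$ with $\widehat U_j\le\varepsilon$. For the second, put $U=\varepsilon$ when $\widehat d<m$ and $U=\infty$ otherwise. This bound is honest for $T_{m-1}$, so Theorem 1 applies. □

COROLLARY 2 (Testing and estimation). *On $\mathcal P_a$, the infimum of the $\varepsilon$ for which $T_d=0$ can be tested against $T_d>\varepsilon$, with both error probabilities at most $\alpha$, has order $\varepsilon_{n,w}$. If $a<d$, any estimator with $P^n(|\widetilde T-T_d|\le e_n)\ge1-\alpha$ throughout $\mathcal P_a$ has $e_n\ge cr/\log^4n$.*

PROOF. Rejecting when $\widehat U_d>C\varepsilon_{n,w}$ attains the testing rate. Conversely, a test gives an honest bound equal to $\varepsilon$ on acceptance and $\infty$ on rejection. If $\varepsilon<c\,\varepsilon_{n,w}$, Theorem 1 makes its size at least $1-2\alpha>\alpha$.

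For estimation, $\widetilde T+e_n$ is honest and is at most $T_d+2e_n$ with probability at least $1-\alpha$. Apply Theorem 2 with $\tau=1/4$ and use $3\alpha<1$. □

Since $\beta/\Gamma<1/2$, the second claim excludes uniform root-$n$ estimation at every finite smoothness. Table 1 converts the zero-tail rate into a sample requirement.

TABLE 1. Observations needed to certify tolerance $\varepsilon$ when $T_d=0$

| Retained directions that may be weak, $d-a$ | 0 | 1 | 2 | 3 | Plug-in bound $U_*$ |
|---|---|---|---|---|---|
| Order of $n$ | $\varepsilon^{-4}$ | $\varepsilon^{-5}$ | $\varepsilon^{-16/3}$ | $\varepsilon^{-11/2}$ | $\varepsilon^{-6}$ |

*The example has $K=8$, $\beta=1$, and $d<m$. The first four entries solve $\varepsilon_{n,w}\asymp\varepsilon$ and are necessary and sufficient. The last solves $r^2\asymp\varepsilon$, the guarantee for the plug-in bound.*

## 6. Conclusion

In the regression model studied here, the cost of certifying first-order repair depends on how many retained directions may be weak. Each such direction hides the rank from two more orders of moments and changes the minimax exponent. Weighted minors, estimated with products of order $2d+2$, attain that exponent without knowledge of the number of strong directions.

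The zero-tail rate is sharp up to constants. For positive tails with $a<d$, a logarithmic gap remains. The attaining bound uses the known smoothness class and state distribution, and its constants are not optimized. All results concern the derivative loss $T_d$. Turning a small tail into a global record with small decoder risk still requires the geometric conditions in Xon (2026).
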